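\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\pub}{\s{pub}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\stops}{\mathrm{stops}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\ach}{\Vdash}

\title{Healing by Degrees:\\ The Weakest Trust of a Dated Ratchet Is Regular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ratchet runs for unboundedly many stages, and every stage has secrets
that may leak. The combinations of leaks it survives are usually written
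down by hand, as a safety predicate. Mittal and Thakkar compute the
weakest assumptions of a protocol from a finite list of candidates. We
compute them when every stage has candidates of its own. We work in a
symbolic model with a fixed number of parties, an active adversary, and
secrecy or non-injective agreement goals. The protocol must be
\emph{dated}: its parties never compute the same compound value at stages
more than a known distance $w$ apart. There is no bound on the number of
stages or fresh values, on message size, or on the lag between parties. A
syntactic test implies datedness, and a model of the core of Signal's
Double Ratchet, with idealised Diffie--Hellman, passes it without added
tags. We prove that the compromise patterns that break a dated protocol
form a regular tree language, and we construct its automaton. Every
regular family of patterns arises in this way. For dated protocols one can
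therefore compute automata for the minimal attacks and the weakest trusts,
decide whether a safety predicate written in monadic second-order logic is
sound and exact, and compute how far from a stage a leak can be and still
suffice to break it. For fixed $w$, the existence of an attack is
EXPTIME-complete, and PSPACE-complete when the stages form a line. It is
undecidable if a value of stage $e$ may be recomputed as late as stage
$2e+1$.
\end{abstract}

\section{Introduction}

\begin{quote}
\emph{What wound did ever heal but by degrees?}\\
\hspace*{\fill}Shakespeare, \emph{Othello}, Act~2, Scene~3
\end{quote}

Iago puts this question to Roderigo, who has been beaten and wants to give
up. A messaging protocol asks the same patience of its users. A
conversation may last for years, and at some point a device will be read
or a random number will leak. The protocol answers by deriving each key
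from an earlier one and mixing in fresh values, so that the damage from a
leak can end. Such a protocol is called a \emph{ratchet}
\cite{doubleratchet,pcs}.

Exactly which leaks does a ratchet survive? Analyses of Signal answer with
a \emph{safety predicate}, a condition on the pattern of compromises under
which a given key is claimed to be secure \cite{signal,acd,bienstock}. The
analyst writes the predicate and then proves it sufficient. That proof
does not show that the predicate is necessary, and a change to the
protocol calls for a new predicate.

Mittal and Thakkar \cite{trustafew}, pursuing a question of Rowe, Guttman,
and Liskov \cite{rowe}, make the assumptions an output of the analysis.
They call a set of assumptions a \emph{trust}, and the assumptions that an
attack breaks its \emph{stopping set}. The weakest sufficient trusts are
the minimal sets that meet all stopping sets, and a loop around a verifier
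finds them. The loop needs finitely many candidate assumptions and a
verifier that terminates. A ratchet has infinitely many candidates, and
verification of protocols with loops is undecidable in general. This paper
removes both obstacles for one class of ratchets.

\paragraph{The answer.}
We index the stages of a protocol by the vertices of a tree. A single key
chain is a line, and the Double Ratchet is a line with a message chain
hanging from each vertex. A stopping set is then a labelling of a finite
tree. Call a protocol \emph{dated} if its parties compute equal compound
values only at stages a bounded distance apart. For a dated protocol with
a fixed number of parties, the stopping sets of the symbolic attacks are
exactly the labellings accepted by a finite tree automaton, which can be
built from the protocol and the bound (Theorem~\ref{thm:main}). This
automaton determines the exact safety predicate for all stages at once.

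\paragraph{Why a finite automaton is enough.}
The adversary is not finite-state. It remembers every message, it can
inject a value a thousand stages after learning it, and it can hold one
party back while the other runs ahead. Datedness forbids none of this,
since it concerns only the terms that the parties compute. We show that
the adversary gains nothing by carrying a value across a gap in which no
party holds it. Every attack can be rebuilt so that each value occupies a
connected region of the tree, and an automaton can then check the attack
through a window of bounded size.

\paragraph{What is new.}
Stopping sets and weakest trusts are from \cite{trustafew}. Replacing the
irrelevant parts of an attack by values of the adversary is the idea
behind the analysis of boundedly many sessions \cite{rt,ms}. Recognising
structures of bounded tree-width by automata is classical
\cite{courcelle,madhusudan}. The new parts are the class of dated
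protocols, the proof that their attacks can be made local along the tree
of stages, and the resulting characterisation of their weakest trusts. We
know of no earlier decision procedure that covers an active adversary
against the Double Ratchet with both of its chains unbounded, even for a
safety predicate given in advance.

\paragraph{Contributions.} All results concern the model of
Section~\ref{sec:background}.
\begin{enumerate}
\item \emph{A class of ratchets} (Section~\ref{sec:dated}). We define
  datedness, give a syntactic test that implies it, and apply the test to
  the core of the Double Ratchet.
\item \emph{Regularity} (Sections~\ref{sec:local} and~\ref{sec:automaton}).
  The attacks on a dated protocol form an effectively regular family.
\item \emph{Consequences} (Section~\ref{sec:consequences}). For dated
  protocols, we compute automata for the minimal attacks and weakest
  trusts, check safety predicates, compare protocols, and compute the
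  radius within which trust is needed.
\item \emph{Sharpness} (Section~\ref{sec:cost}). Every regular family
  occurs, the algorithm is complete for its complexity class, and letting
  the distance grow linearly with the stage makes the problem undecidable.
\end{enumerate}

\section{An Example: A Trust That Moves with the Stage}
\label{sec:example}

Take one party with a private key $k_0$. At stage $e$ it draws a fresh
value $n_e$ and sets $k_{e+1}=\s h(k_e,n_e)$. Each stage has two candidate
assumptions: $s_e$, that $k_e$ is not revealed, and $r_e$, that $n_e$ is
not revealed. The goal at stage $t$ is the secrecy of $k_t$.

The adversary learns $k_t$ exactly when it is given some $k_e$ with
$e\le t$ and every fresh value drawn in between. So the minimal stopping
sets are
\[
\{s_e,r_e,r_{e+1},\dots,r_{t-1}\}\qquad(0\le e\le t).
\]
A trust that contains $r_j$ meets those with $e\le j$. If $j$ is the
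largest such index below $t$, the trust needs $s_e$ for each of the
others. Hence the weakest trusts are
\[
\{r_j,s_{j+1},\dots,s_t\}\quad(0\le j<t)
\qquad\text{and}\qquad\{s_0,\dots,s_t\}.
\]
Their number and size grow with $t$, so no finite list describes the
protocol. Now write a trust as a word with one letter for each stage up to
$t$. The weakest trusts for all $t$ together are
\[
\emptyset^*\,\{r\}\,\{s\}^+\ \cup\ \{s\}^+ .
\]
The example is easy because the party accepts no input into its state. The
rest of the paper shows that the answer keeps this form when several
parties absorb messages chosen by the adversary.

\section{Background: Stages, Runs, and Trusts}
\label{sec:background}

\subsection{Messages}

There are infinitely many \emph{public} names and infinitely many
\emph{private} names. \emph{Ground terms} are built from names by finitely
many constructors of positive arity, among them a unary $\pub$. If
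$t=\pub(s)$, we write $t^*$ for the private key $s$. Otherwise $t^*$ is
undefined. A constructor of arity at least three may be \emph{symmetric},
which means that swapping its last two arguments leaves the term
unchanged. There are no other equations.

The adversary is that of Dolev and Yao \cite{dolevyao}. Each constructor
$f$ of arity $k$ comes with rules of two kinds, where
$I,J\subseteq\{1,\dots,k\}$.
\begin{itemize}
\item A \emph{construction} $I$ derives $f(t_1,\dots,t_k)$ from the
  $t_i^*$ with $i\in I$ and the $t_i$ with $i\notin I$.
\item An \emph{extraction} $(I,J,j)$ derives $t_j$ from
  $f(t_1,\dots,t_k)$, the $t_i^*$ with $i\in I$, and the $t_i$ with
  $i\in J$.
\end{itemize}
A rule applies only if its premises are defined. The rules of a symmetric
constructor are closed under the swap. The only rule of $\pub$ is the
construction $\emptyset$. We write $K\vdash t$ if $t$ can be derived from
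$K$ and the public names.

A hash, a MAC, or a key derivation has only the construction $\emptyset$.
Symmetric encryptions $\s{enc}(k,m)$ and $\s{aead}(k,m,a)$ also have the
extraction $(\emptyset,\{1\},2)$, and a public-key encryption
$\s{penc}(c,P,m)$ with context $c$ also has $(\{2\},\emptyset,3)$. A
signature $\s{sig}(c,P,m)$ has the construction $\{2\}$. The symmetric
constructor $\s{dh}(k,P,Q)$, with constructions $\{2\}$ and $\{3\}$, is the
key derived from $k$ and the Diffie--Hellman secret of $P$ and $Q$.

\subsection{Protocols and Runs}

Fix $b\ge1$. A \emph{stage} is a word over $\{1,\dots,b\}$. The stages form
a tree with root $\varepsilon$, and distances are measured in this tree.

\begin{definition}[Protocol]
A protocol $\Pi$ has a finite set $U$ of \emph{assumptions} and finitely
many \emph{parties}. A party has finitely many states, registers, and
rules, an initial state, and an initial name in each register. Parties may
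share initial names. A \emph{rule} consists of
\begin{itemize}
\item the state in which it applies, and the subset of $U$ that it
  \emph{breaks};
\item a list of \emph{events}, each a transmission $+t$, a reception $-t$,
  a $\s{claim}(t)$, or a $\s{witness}(t)$;
\item for each $d$ in some subset of $\{1,\dots,b\}$, a \emph{successor},
  which gives a state and a term for each register.
\end{itemize}
Its terms are built by constructors from registers, \emph{fresh symbols},
and \emph{variables}. Each variable occurs in some event of the rule, and
the first such event is a reception.
\end{definition}

\begin{definition}[Layouts and runs]
A \emph{session} is a party, a stage, and a rule of that party. A
\emph{layout} is a finite set of sessions, at most one for each party and
stage. A session at $\varepsilon$ uses a rule for the initial state. A
session at $\alpha d$ requires a \emph{parent}, a session of the same party
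at $\alpha$ with a successor $d$, and it uses a rule for the state of that
successor. The layout gives each fresh symbol of each session its own
private name, distinct from the initial names. It also orders all events
linearly, respecting the list of each rule and putting the events of a
session before those of its descendants.

A \emph{run} is a layout with a ground term for each variable of each
session. Registers hold the initial names at $\varepsilon$, and elsewhere
the values of the parent's successor terms. If event $i$ receives the value
$t$, we require $K_i\vdash t$, where $K_i$ is the set of values transmitted
before event $i$.
\end{definition}

Variables are untyped, and the order need not interleave the parties
fairly. To let a party stop in the middle of a rule, one adds the prefixes
of the rule, without successors.

\subsection{Goals and Trusts}

The goal $\chi_\alpha$ says that whenever a value is claimed at stage
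$\alpha$, some witness event of the run has the same value. This is
non-injective agreement. For the secrecy of $t$, a party receives $t$ and
then claims it, and the protocol has no witness events.

A \emph{trust} is any set, finite or infinite, of pairs $(\beta,u)$ of a
stage and an assumption. An \emph{attack at $\alpha$} is a run $x$ that
violates $\chi_\alpha$. Its \emph{stopping set} $\stops(x)$ consists of the
pairs $(\beta,u)$ such that the rule of some session at $\beta$ breaks $u$.
Put
\[
\Att(\Pi)=\{(\alpha,\stops(x)) : x\text{ is an attack at }\alpha\}.
\]
As in \cite{trustafew}, a trust $\tau$ is \emph{sufficient} at $\alpha$,
written $\tau\ach\chi_\alpha$, if it meets the stopping set of every attack
at $\alpha$. The \emph{minimal attacks} $\mathcal H(\chi_\alpha)$ are the
minimal such stopping sets, and the \emph{weakest trusts}
$\mathrm W(\chi_\alpha)$ are the minimal sufficient trusts.

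The assumption that a register or a fresh value does not leak is modelled
by a copy of a rule that transmits the value and breaks the assumption. For
an authentic channel, the sender attaches a MAC under a key that never
leaks, and the receiver has a second rule that omits the check and breaks
the assumption.

\subsection{Regular Families}

A pair $(\alpha,E)$, with $E$ finite, is \emph{coded} by any finite
prefix-closed set of stages that contains $\alpha$ and the stages of $E$,
with $\alpha$ marked and each $\beta$ labelled $\{u:(\beta,u)\in E\}$. A
\emph{tree automaton} has finitely many states, one of them initial, and
transitions $(q,\ell,(q_d)_{d\in D})$. It accepts a labelled tree if states
can be assigned to the vertices, the initial one to the root, so that every
vertex, with its label and its set $D$ of children, fits a transition. A
family of pairs is \emph{regular} if some automaton accepts only codes, and
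the family is the set of pairs coded by the accepted trees.

We use two classical facts about monadic second-order logic (MSO) over the
tree of stages, in which a trust is a tuple of $|U|$ sets. First, a family
is regular exactly when it is definable with quantifiers over stages and
finite sets, and both translations are effective \cite{tw,doner}. Second,
with quantifiers over all sets, sentences are decidable and formulas
translate effectively into automata on infinite trees \cite{rabin}.

\section{Dated Protocols}
\label{sec:dated}

A \emph{node} of a layout is a session together with a register of its
party or a subterm of its rule. In a run, a node $u$ has a value $\val(u)$.
A node is \emph{compound} if its term begins with a constructor, and its
\emph{arguments} are then nodes of the same session. Fresh symbols, and
registers at stage $\varepsilon$, are \emph{name nodes}. Compound nodes and
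name nodes are \emph{anchors}. Every other node is a variable or an
\emph{inherited} register. The \emph{source} of an inherited register is
the node of the parent from which it takes its value.

\begin{definition}[Dated]
Fix $w\ge1$. Stages are \emph{near} if their distance is at most $w$, and
nodes are near if their stages are. A protocol is \emph{$w$-dated} if, in
every run, any two compound nodes with the same value are near.
\end{definition}

Name nodes with the same value are at the same stage. So in a run of a
$w$-dated protocol, any two anchors with the same value are near. Variables
and inherited registers are not restricted. A party may keep a value for
ever, and the adversary may supply an old value wherever a rule has a
variable.

\subsection{A Syntactic Test}

A ratchet dates its terms without meaning to, because the nesting of a key
records the stage at which it was derived. Choose distinct constructors
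$\s{next}_1,\dots,\s{next}_b$. Following first arguments from the top of a
term leads to a leaf, its \emph{base}. The indices of the constructors
$\s{next}_d$ on the way, read from the base outwards, form its \emph{path}.

\begin{proposition}[Clocks]
\label{prop:clocks}
Suppose that each state designates some registers as \emph{clocks}, and
that in every rule
\begin{enumerate}
\item each compound subterm has a clock or a fresh symbol as its base, and
  a path of length at most $w$;
\item successor $d$ assigns to each clock of its state a term whose base is
  a clock and whose path is $d$.
\end{enumerate}
Then the protocol is $w$-dated.
\end{proposition}

\begin{proof}
The value of a compound node determines its stage up to distance $w$. By
induction on $\alpha$, a clock at stage $\alpha$ holds a term whose base is
an initial name and whose path is $\alpha$. Take two compound nodes with
the same value. If the base of that value is a fresh name, both nodes have
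its fresh symbol as their base, and they belong to one session. Otherwise
both have a clock as their base. The path of the value is then
$\alpha p=\beta p'$, where $\alpha,\beta$ are their stages and
$|p|,|p'|\le w$. So one stage extends the other by at most $w$ letters.
\end{proof}

A public counter is a clock, so the test covers protocols that pass the
stage as the first argument of every operation. It also covers ratchets
that have no counter.

\subsection{The Double Ratchet}

Table~\ref{tab:dr} models the core of the Double Ratchet
\cite{doubleratchet}, with $b=3$. Direction~1 advances the root chain,
direction~2 advances a message chain, and direction~3 handles one message.
Messages are leaves, so they can be lost or received out of order. The
token $t$ prevents a receiver from continuing the root chain until it has
accepted some message of the new chain. At $\varepsilon$, the two parties
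share a private name $k$ and use copies of the first two rules. The copy of
the first has $\pub(y)$ for $Y$ and omits $-t$, and the copy of the second
has $\pub(y)$ for $P$, where the register $y$ holds an initial private
name. The model omits the initial handshake and the counters in the header.

\begin{table}[t]
\caption{The core of the Double Ratchet, with agreement on the ciphertext
as its goal. Here $z=\s{dh}(k,\pub(x),Y)$, $z'=\s{dh}(k,P,Y)$,
$c=\s{aead}(k,m,P)$, and $c'=\s{aead}(k,X,Y)$. The fresh symbols are $x$ in
the first rule, $t$ in the second, and $m$ in the fifth. The variables are
$Y$ in the second rule and $X$ in the sixth.}
\label{tab:dr}
\centering\small
\begin{tabular}{lll}
\toprule
state and registers & events & successors\\
\midrule
$\s{SendRoot}(k,Y,t)$ & $-t$ & $1$: $\s{RecvRoot}(\s{root}(z),x,\pub(x))$\\
 & & $2$: $\s{SendChain}(\s{step}(z),\pub(x))$\\
$\s{RecvRoot}(k,x,P)$ & $-Y$ & $1$: $\s{SendRoot}(\s{root}(z'),Y,t)$\\
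 & & $2$: $\s{RecvChain}(\s{step}(z'),Y,t)$\\
$\s{SendChain}(k,P)$ & none & $2$: $\s{SendChain}(\s{step}(k),P)$\\
 & & $3$: $\s{Send}(\s{msg}(k),P)$\\
$\s{RecvChain}(k,Y,t)$ & none & $2$: $\s{RecvChain}(\s{step}(k),Y,t)$\\
 & & $3$: $\s{Recv}(\s{msg}(k),Y,t)$\\
$\s{Send}(k,P)$ & $\s{witness}(c),\ +P,\ +c$ & none\\
$\s{Recv}(k,Y,t)$ & $-c',\ \s{claim}(c'),\ +t$ & none\\
\bottomrule
\end{tabular}
\end{table}

Take the key derivations $\s{root},\s{step},\s{msg}$ as
$\s{next}_1,\s{next}_2,\s{next}_3$. Let $k$ be a clock in every state, and
$y$ a clock in the two initial states. By Proposition~\ref{prop:clocks},
the model is $1$-dated. Copies of rules that leak a register or a fresh
value, or that test its secrecy, add no compound terms, so the model stays
$1$-dated with them.

\section{Why Attacks Can Be Made Local}
\label{sec:local}

Throughout this section, $\Pi$ is $w$-dated. We discard the values of a run
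and keep only some equalities between its nodes.

Let $\approx$ be an equivalence relation on the nodes of a layout, with
classes $[u]$. A class is \emph{anchored} if it contains an anchor, and
\emph{loose} otherwise. The class of an event is the class of its term.
Write $C\to D$ if some compound node in $C$ has an argument in $D$. Two
anchors \emph{match} if they are name nodes with the same name, or compound
nodes with the same constructor and pairwise equivalent arguments, after a
swap if the constructor allows one.

The adversary's deductions have a counterpart on classes. The classes
\emph{known} and \emph{open} at event $i$ are generated by the following
rules. An open class is one whose private key the adversary has.
\begin{description}
\item[K1] A loose class is known and open. The class of a name node with a
  public name is known.
\item[K2] The class of a transmission before event $i$ is known.
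\item[K3] If $\pub(v)$ is a node and $[v]$ is known, then $[\pub(v)]$ is
  open.
\item[K4] Every construction and extraction of $f$ applies to every node
  $f(u_1,\dots,u_k)$. Here $t_j$ is read as ``$[u_j]$ is known'', $t_j^*$
  as ``$[u_j]$ is open'', and $f(t_1,\dots,t_k)$ as ``the class of the node
  is known''.
\end{description}

\begin{definition}[Sketch]
A \emph{sketch} is a layout with an equivalence $\approx$ on its nodes such
that
\begin{description}
\item[S1] every inherited register is equivalent to its source;
\item[S2] two anchors are equivalent if and only if they are near and
  match;
\item[S3] the relation $\to$ has no cycle;
\item[S4] the class of every reception is known at that reception.
\end{description}
It is \emph{connected} if $\approx$ is generated by its near pairs.
\end{definition}

By S2, all compound nodes of a class have the same argument classes, and a
class with a name node has no compound node.

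\begin{lemma}[Every run has a connected sketch]
\label{lem:down}
Given a run, let $\approx$ be generated by the pairs of near nodes with
equal values. The layout of the run, with $\approx$, is a connected sketch.
\end{lemma}

\begin{proof}
A secret may be the value of several classes, and the danger is that the
adversary learns it from a loose one. We show that it must already have
known the secret in order to put it there.

Every class $C$ has a single value $\val(C)$. Anchors with equal values are
near, so
\begin{equation}
\text{distinct anchored classes have distinct values.}\label{eq:unique}
\end{equation}
S1 holds because $w\ge1$. Equivalent anchors have equal values and so are
near. Their arguments are then near and have pairwise equal values, up to a
swap, so the anchors match. Conversely, matching anchors have equal values.
This gives S2. S3 holds because values get smaller along $\to$.

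It remains to prove S4. Say that $C$ \emph{reaches} $D$ if $C\to^*D$. A
class is \emph{exposed} at $i$ if the class of some transmission before
event $i$ reaches it. Let $S_i$ be the least set of ground terms that is
closed under constructions and contains the following \emph{generators}:
the public names, and the values of the anchored classes that are known and
exposed at $i$. The sets $S_i$ grow with $i$. If a term is constructed from
members of $S_i$, then all its arguments are in $S_i$, since $t^*\in S_i$
implies $t=\pub(t^*)\in S_i$.

\emph{Step 1: if $\val(u)\in S_i$, then $[u]$ is known at $i$, and if
$\val(u)^*\in S_i$, then $[u]$ is open at $i$.} Use induction on the size
of $\val(u)$. If $[u]$ is loose, K1 gives both statements, so we may take
$u$ to be an anchor. If $\val(u)^*\in S_i$, then $u$ is a node $\pub(v)$
with $\val(v)\in S_i$, and the induction hypothesis and K3 apply. Now let
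$\val(u)\in S_i$. If it is a generator, $[u]$ is known by K1 or
by~\eqref{eq:unique}. Otherwise it is constructed from members of $S_i$,
and $u$ is compound. The induction hypothesis for the arguments of $u$
gives the premises of that construction in K4.

\emph{Step 2: if a loose class $C$ is exposed at $i$, then there is a
reception $j<i$ whose class reaches $C$, and $C$ is not exposed at $j$.}
Let $j<i$ be the first transmission or reception whose class reaches $C$.
Then $C$ is not exposed at $j$. Suppose that $j$ is a transmission. Start
at its node and descend, always keeping a node whose class reaches $C$. The
class of a compound node is not $C$, so we can pass to one of the node's
arguments. From an inherited register we pass to its source. We never meet
a name node, since its class is anchored and reaches no other class. So we
end at a variable. It occurs in the term of $j$ or belongs to an ancestor
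of the session of $j$. In both cases it occurs in a reception before $j$,
and the class of that reception reaches $C$. This contradicts the choice
of~$j$.

\emph{Step 3: if $K_i\vdash t$, then $t\in S_i$.} Use induction on $i$. We
first show that
\begin{equation}
\text{every class known and exposed at $i$ has its value in $S_i$.}
\label{eq:exposed}
\end{equation}
For an anchored class this holds by definition. For a loose class $C$, take
$j$ from Step~2 and a path $D_0\to\dots\to D_m=C$ from the class of $j$. No
$D_l$ is exposed at $j$, because $C$ is not. Since $K_j\vdash\val(D_0)$,
the induction hypothesis gives $\val(D_0)\in S_j$. Suppose that
$\val(D_l)\in S_j$ with $l<m$. The class $D_l$ contains a compound node and
is not exposed at $j$, so by~\eqref{eq:unique} its value is not a generator
of $S_j$. The value is therefore constructed from members of $S_j$, and
$\val(D_{l+1})\in S_j$. Hence $\val(C)\in S_j\subseteq S_i$, which
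proves~\eqref{eq:exposed}.

By K2 and~\eqref{eq:exposed}, $K_i\subseteq S_i$. So it suffices to show
that $S_i$ is closed under extractions. Let an extraction derive $t_j$ from
$f(t_1,\dots,t_k)$ and other premises, all in $S_i$. If $f(t_1,\dots,t_k)$
is constructed from members of $S_i$, then $t_j\in S_i$. Otherwise it is
the value of a compound node $f(u_1,\dots,u_k)$ whose class is known and
exposed at $i$. As the rules are closed under swaps, we may take
$\val(u_l)=t_l$ for all $l$. Step~1 gives the other premises in K4, so
$[u_j]$ is known. It is also exposed, so $t_j\in S_i$
by~\eqref{eq:exposed}.

If event $i$ is a reception, its value is derivable from $K_i$. By Steps~3
and~1, its class is known at $i$.
\end{proof}

\begin{lemma}[Every sketch has a run]
\label{lem:up}
Every sketch has a run with the same layout in which two nodes have equal
values if and only if they are equivalent.
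\end{lemma}

\begin{proof}
We fill the loose classes with keys that the adversary owns. Give each
loose class $C$ the value $\pub(a_C)$, where the $a_C$ are distinct public
names and none is an initial name. Give the class of a name node that name.
Give the class of a compound node the constructor of the node, applied to
the values of its argument classes. This recursion is well founded by S3,
and it does not depend on the chosen anchor by S2.

Assign to each variable the value of its class. By S1 and induction on
stages and subterms, every node then has the value of its class. By
induction on K1--K4, the value $t$ of a class known at $i$ satisfies
$K_i\vdash t$, and the value $t$ of a class open at $i$ satisfies
$K_i\vdash t^*$. By S4, we have a run.

Suppose that two distinct classes have the same value, and choose them so
that this value is smallest. They are not both loose. If one is a loose
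class $C$, the other contains a node $\pub(v)$ with $\val(v)=a_C$, but no
class has the value $a_C$. So both contain anchors. These anchors are near,
since we have a run of a $w$-dated protocol. They also match, since their
arguments, if any, have equal and smaller values. This contradicts S2.
\end{proof}

Call a sketch an \emph{attack sketch at $\alpha$} if some claim at $\alpha$
is in a different class from every witness event. By Lemma~\ref{lem:down},
the layout of an attack at $\alpha$ has a connected attack sketch at
$\alpha$. By Lemma~\ref{lem:up}, the layout of any attack sketch at
$\alpha$ has an attack at $\alpha$. The stopping set depends only on the
layout, so it remains to recognise attack sketches.

\section{The Automaton of Attacks}
\label{sec:automaton}

An automaton sees a sketch in overlapping pieces. The following standard
fact lets it put them together.

\begin{lemma}[Gluing]
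\label{lem:glue}
Let finite sets $X_\alpha$ be indexed by the vertices of a finite tree, so
that the indices of the sets containing any one element are connected.
\begin{enumerate}
\item Linear orders on the $X_\alpha$ that agree on the intersections of
  adjacent sets extend to a linear order on the union.
\item Equivalences on the $X_\alpha$ that agree on those intersections
  generate an equivalence whose restriction to each $X_\alpha$ is the given
  one. A class that meets sets on both sides of an edge $\alpha\beta$ meets
  $X_\alpha\cap X_\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the sets one leaf at a time. The set at a new leaf meets the earlier
sets only inside the set at its neighbour. Two linear orders that agree on
their common elements can be merged. Two equivalences that agree on their
common elements generate one that restricts to each, because a detour
through one domain begins and ends at common elements and can be cut out.
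For the last statement, a chain of generating pairs from one side of the
edge to the other contains an element that lies in sets on both sides, and
hence in $X_\alpha\cap X_\beta$.
\end{proof}

\begin{theorem}[Attacks are regular]
\label{thm:main}
If $\Pi$ is $w$-dated, then $\Att(\Pi)$ is regular. An automaton for it
with $2^{O(M\log M)}$ states can be built from $\Pi$ and $w$, where $M$ is
the size of $\Pi$ times the largest number of stages near one stage. Its
transitions can be recognised in time polynomial in $M$.
\end{theorem}

\begin{proof}
The automaton guesses an attack sketch, with orders that certify S3 and S4.
The \emph{window} of a stage consists of the sessions near it. The stages
whose windows contain a given session are connected, so
Lemma~\ref{lem:glue} applies to any objects attached to sessions.

\emph{The guess.} A state describes the window of the current stage, with
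stages named relative to that stage. It records
\begin{itemize}
\item the sessions and their rules, and an equivalence on their nodes;
\item three marks on nodes, called \emph{loose}, \emph{target}, and
  \emph{leader};
\item a first linear order, on the nodes;
\item a selection of \emph{facts} ``$u$ is known'' and ``$u$ is open'', for
  nodes $u$;
\item a second linear order, on the selected facts, the events, and one
  \emph{start} for each session.
\end{itemize}
Adjacent states must agree where their windows overlap. The sessions must
fit the initial states and the successors of their parents. The stages that
have sessions must be those of the input tree, and the label of a stage
must be the set of assumptions broken there.

\emph{The checks.} The following conditions are checked in windows. A
condition that asks for a node near $u$ is checked at the stage of $u$.
\begin{enumerate}
\item S1 holds, and S2 holds for the anchors in the window.
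\item Equivalent nodes agree on the marks loose and target. No anchor is
  marked loose, and a leader that is not marked loose is an anchor. Every
  anchor is near an equivalent leader.
\item In the first order, a compound node comes after its arguments, and a
  node that is not a leader comes after some equivalent near node.
\item In the second order, the start of a session precedes its events,
  which follow the order of the rule, and all of these precede the starts
  of its child sessions. A reception of $u$ comes after the fact ``$u$ is
  known''. Every selected fact either follows by one of K1--K4, applied to
  nodes, from marks and earlier facts and events, or repeats an earlier
  fact about an equivalent near node.
\item The marked stage has a claim whose node is a target, and the node of
  a witness event is never a target.
\end{enumerate}
The automaton also checks that exactly one stage is marked, and that every
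class has exactly one leader. For the latter, a state records, for each
class that meets its window, whether the class has a leader at or below the
current stage. By Lemma~\ref{lem:glue}(2), these counts can be added from
children to parents through the overlaps. The automaton rejects if a count
exceeds one. It also rejects if a class has count zero at the root, or has
count zero at a stage and misses the window of that stage's parent.

A window has $O(M)$ objects, so a state has $O(M\log M)$ bits, and all
checks take time polynomial in $M$.

\emph{Every accepted tree comes from an attack sketch.} Glue the
equivalences and the two orders by Lemma~\ref{lem:glue}. The second order
arranges the events as a layout requires, and S1 is part of check~1. Near
anchors lie in a common window. So do equivalent anchors, because both are
near the one leader of their class. Hence check~1 gives S2. By check~2, the
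nodes marked loose are exactly those of the loose classes. By check~3, the
leader is the first node of its class. If $C\to D$, then the leader of $C$
is an anchor, and by S2 it has an argument in $D$. It therefore comes after
the leader of $D$, which gives S3. By induction along the second order,
every fact placed before event $i$ holds at $i$ for the class of its node.
This gives S4. Check~5 makes the sketch an attack sketch at the marked
stage.

\emph{Every connected attack sketch is accepted.} Choose a leader in each
class, an anchor if there is one. By S2, every anchor is near its leader.
Mark the loose classes as loose and the class of the violated claim as
target. For the first order, list the classes so that $D$ precedes $C$
whenever $C\to D$, as S3 allows. List each class by a search from its
leader along near pairs, which reaches the whole class because the sketch
is connected. For the second order, list the events as in the layout, and
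put each start immediately after the start and events of the parent
session, or at the beginning if there is no parent. Just before event $i$,
take the classes that are newly known or open at $i$, in the order in which
K1--K4 derive this. For each, insert the fact for the node at which the
rule applies, and then repeat it throughout the class along near pairs. The
restrictions of these data to the windows pass all checks.

By Lemmas~\ref{lem:down} and~\ref{lem:up}, the pairs coded by the accepted
trees are exactly the members of $\Att(\Pi)$.
\end{proof}

\section{What Follows from Regularity}
\label{sec:consequences}

In this section, protocols are $w$-dated and $w$ is given. Everything
applies to the model of Table~\ref{tab:dr}, with $w=1$.

\subsection{The Weakest Trust}

\begin{corollary}[Weakest trusts]
\label{cor:weakest}
Every sufficient trust contains a weakest one. One can compute a tree
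automaton for $\{(\alpha,E):E\in\mathcal H(\chi_\alpha)\}$. One can also
compute MSO formulas, and automata on infinite trees, for the relations
$\tau\ach\chi_\alpha$ and $\tau\in\mathrm W(\chi_\alpha)$.
\end{corollary}

\begin{proof}
Each of these notions is defined from $\Att(\Pi)$ by quantifying over sets.
Stopping sets are finite, so the intersection of a nonempty chain of
sufficient trusts is sufficient, and Zorn's lemma gives the first
statement. Theorem~\ref{thm:main} gives a formula $A(\alpha,E)$ for
$\Att(\Pi)$. The minimal attacks are defined by
$A(\alpha,E)\wedge\neg\exists E'\subsetneq E.\,A(\alpha,E')$, which
quantifies over finite sets only. Sufficiency is defined by
\[
S(\alpha,\tau)\;=\;\forall E.\ \bigl(A(\alpha,E)\Rightarrow
E\cap\tau\ne\emptyset\bigr),
\]
with $E$ ranging over finite sets, which MSO can express on this tree. The
weakest trusts are defined by
$S(\alpha,\tau)\wedge\neg\exists\tau'\subsetneq\tau.\,S(\alpha,\tau')$.
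\end{proof}

\subsection{Checking Predicates and Comparing Protocols}

A safety predicate $P(\alpha,\tau)$ is \emph{sound} if it implies
$\tau\ach\chi_\alpha$, and \emph{exact} if it is equivalent to it. MSO can
express predicates defined by recursion along the stages, such as ``this
key was not revealed, and either its parent key is safe or a secret fresh
value was mixed in''.

\begin{corollary}[Predicates and comparison]
It is decidable whether a safety predicate given in MSO is sound, and
whether it is exact. For two dated protocols with the same $b$ and $U$, it
is decidable whether, at every stage, every trust sufficient for the first
is sufficient for the second.
\end{corollary}

\begin{proof}
With the formulas of Corollary~\ref{cor:weakest}, each question is an MSO
sentence about the tree of stages.
\end{proof}

\subsection{How Far a Wound Reaches}

Let $\tau_{\alpha,h}$ assume everything at the stages at distance less than
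$h$ from $\alpha$, and nothing elsewhere. The \emph{radius} of a protocol
is the least $h$ such that $\tau_{\alpha,h}\ach\chi_\alpha$ for all
$\alpha$, or $\infty$ if there is none. A finite radius combines forward
secrecy with recovery from compromise. To measure it under standing
assumptions, such as authentic channels, one first deletes the rules that
break them. The example of Section~\ref{sec:example} has radius~$2$.

\begin{corollary}[Radius]
The radius of a dated protocol, finite or infinite, is computable.
\end{corollary}

\begin{proof}
The radius is the length of a longest word in a context-free language. It
is $0$ if there is no attack, and $\infty$ if some stopping set is empty,
and both cases are decidable. Otherwise, in each code of a pair
$(\alpha,E)\in\Att(\Pi)$, colour the stages on a shortest path from
$\alpha$ to the stages of $E$. The radius is the supremum of the number of
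coloured stages. The colouring is definable, so a tree automaton accepts
these coloured trees. Written in prefix order, they form a context-free
language. Erasing everything but the colours leaves a context-free
language over one letter. One can decide whether it is finite and, if it
is, find its longest word.
\end{proof}

\section{Expressiveness and Cost}
\label{sec:cost}

\subsection{Every Regular Family Occurs}

The next two proofs use \emph{tokens} to check that a tree of sessions is
finished. A party holds a token in a register, initially a private name
$s$. Each of its rules creates a fresh token for each successor, and
transmits its own token encrypted under all the new ones in turn, for
example as $\s{enc}(n_1,\s{enc}(n_2,t))$. A rule without successors
transmits its token in the clear. Tokens are transmitted nowhere else. So a
token is derivable exactly when the session it was meant for exists and the
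tokens created by that session are derivable. By induction from the leaves,
$s$ is derivable exactly when the party has a session at $\varepsilon$ and
every successor of each of its sessions is taken up by a session.

\begin{theorem}[Characterisation]
A family of pairs $(\alpha,E)$ is $\Att(\Pi)$ for some dated protocol $\Pi$
if and only if it is regular.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, a party runs the
automaton. Two parties keep a clock $c$, which starts as a shared private
name and becomes $\s{next}_d(c)$ in direction $d$. The constructors
$\s{next}_d$ and $\s{ok}$ are hashes. The first party has the states of the
automaton and uses tokens. For each transition $(q,\ell,(q_d)_{d\in D})$,
it has a rule for $q$ with successors $q_d$ that breaks the assumptions in
$\ell$. If $\ell$ carries the mark, the rule also transmits $\s{ok}(c)$.
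The second party holds $s$ in a register and breaks nothing. It may pass to
all children without any event, or it may perform
$-s,\ -\s{ok}(c),\ \s{claim}(c)$. There are no witness events.

The protocol is $1$-dated by Proposition~\ref{prop:clocks}. No value of the
clock is derivable, so $\s{ok}(c)$ can be received at $\alpha$ only if it
was transmitted at $\alpha$. Hence a claim at $\alpha$ is possible exactly
when the first party has completed an accepting computation on a tree
marked at $\alpha$. The stopping set is the labelling of that tree.
\end{proof}

\subsection{Cost}

Checking a trust that assumes the same things at every stage amounts to
deleting some rules and asking whether an attack remains.

\begin{theorem}[Cost]
For each fixed $w\ge1$, deciding whether a given $w$-dated protocol has an
attack is EXPTIME-complete. For $b=1$ it is PSPACE-complete.
\end{theorem}

\begin{proof}
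The upper bounds are emptiness tests, and the lower bounds store a tape in
the registers. For fixed $w$, the number $M$ in Theorem~\ref{thm:main} is
polynomial in the size of $\Pi$. Emptiness of a tree automaton is decidable
in time polynomial in its size, which here is exponential. For $b=1$, one
guesses the states one after another in polynomial space.

Acceptance by an alternating linear-space Turing machine with binary
branching is EXPTIME-hard \cite{cks}, and without universal states it is
PSPACE-hard. The state of a party holds the state and head position of the
machine. A register $r_i$ holds tape cell $i$, and a register $r_a$ holds a
public name for the symbol $a$. To test that cell $i$ contains $a$, a rule
performs $+\s h(n,r_i),\ -\s h(n,r_a)$, where $n$ is fresh and used nowhere
else. The reception is possible exactly when the two registers are equal.
Each existential move is a rule with one successor, and each universal
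branching is a rule with two. An accepting state has a rule without
successors, and a rejecting state has no rule. The party uses tokens, and a
second party performs $-s,\ \s{claim}(s)$ at $\varepsilon$. An attack
exists exactly when the machine has a finite accepting computation tree.
Every compound term has a fresh base, so the protocol is $1$-dated. Without
universal states, $b=1$ suffices.
\end{proof}

\subsection{Two Speeds Are Too Many}

Datedness cannot be relaxed to let two copies of a key chain advance at
different constant speeds.

\begin{proposition}[Undecidability]
The existence of an attack is undecidable for protocols with $b=1$, one
party, and only hashes, even if compound nodes with equal values at stages
$e\le e'$ always satisfy $e'\le2e+1$.
\end{proposition}

\begin{proof}
The gap between a slow and a fast chain is a queue. A queue machine has a
finite control and starts with one symbol in its queue. In each step it
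removes the first symbol and appends at most two. It can simulate a Turing
machine by rotating the configuration through the queue, so it is
undecidable whether it reaches its halting state. We make each step append
exactly two symbols by padding with a new blank. On removing a blank, the
machine appends two blanks and keeps its state. Number the cells of the
queue from $1$. Step $e\ge1$ then reads cell $e$ and writes cells $2e$ and
$2e+1$.

Let $k$ be a private name, and represent ``cell $j$ contains $a$'' by
$\s c_a(\s h^j(k))$, where $\s h$ and the $\s c_a$ are hashes. Stage $0$
transmits cell $1$ and passes on $\s h(k)$ and $\s h^2(k)$. At stage
$e\ge1$, the party holds $x=\s h^e(k)$ and $y=\s h^{2e}(k)$, and its state
is that of the machine. For a step that reads $a$ and writes $a',a''$, it
performs $-\s c_a(x),\ +\s c_{a'}(y),\ +\s c_{a''}(\s h(y))$ and passes on
$\s h(x)$ and $\s h^2(y)$. Each cell is written once, and the adversary
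cannot forge one, so the party follows the machine. In the halting state it
makes a claim, and there are no witness events. A value first computed at
stage $e$ is computed again only at stage $2e$ or $2e+1$.
\end{proof}

\section{Scope and Limitations}

\paragraph{A fixed number of parties.} The theorem covers conversations of
any length among a fixed number of parties. It does not cover unboundedly
many conversations that share keys and that the adversary can pair up
freely, or groups of unbounded size.

\paragraph{The message algebra.} The results are symbolic. Diffie--Hellman
appears only inside a key derivation, without group operations. A tuple is
a list of arguments or a sequence of events. A pairing constructor can be
added, but pairs must then be dated like all other compound terms.

\paragraph{Branches are concurrent.} The branches of one party are
unordered unless the protocol synchronises them, as the token of
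Table~\ref{tab:dr} does. The compromise of a whole device is represented by
the set of keys it reveals, without further constraints on timing.

\paragraph{No implementation.} The automaton is exponentially large. We
have not implemented the construction or computed the automaton for the
Double Ratchet. A practical tool would have to build its states on demand.

\section{Related Work}

\subsection{Weakest Assumptions}

Mittal and Thakkar \cite{trustafew} supply our question and our vocabulary.
Their roles can have unboundedly many instances, but their candidate
assumptions are finitely many. Here the parties are finitely many and the
assumptions are not, so neither result contains the other. We do not
address their open question on hypotheses with role and parameter atoms.
Basin and Cremers \cite{basincremers} compare protocols over a finite
family of compromise models. Blazy et al.\ \cite{blazy} compare ratchets by
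how many stages they take to heal, with a separate analysis for each
protocol. Our radius is a symbolic quantity in the same spirit.

\subsection{Analyses of Ratchets}

Computational analyses of Signal \cite{signal,acd,bienstock} prove
conditions chosen by the analyst, under stronger cryptographic guarantees
than a symbolic model gives. Symbolic proofs for unboundedly many ratchet
steps have been obtained with dependent types \cite{dystar}, with cyclic
proofs in Tamarin \cite{looping}, and with ProVerif \cite{cjr}. These
methods handle features that we omit. They verify given properties and are
not decision procedures.

\subsection{Decidable Classes}

Insecurity is decidable for boundedly many steps \cite{rt,ms}.
Lemma~\ref{lem:down} descends from the arguments used there, and adds that
the equalities an attack needs are generated by near pairs. Results for
unboundedly many sessions assume tags \cite{rs,adk}, an acyclic dependency
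graph \cite{cds}, or bounded depth and message size \cite{dot}. They do not
treat key chains that grow without bound. The closest in spirit are the
session tags of Arapinis, Delaune, and Kremer \cite{adk} and the index tags
of Chridi, Turuani, and Rusinowitch \cite{ctr}, which keep sessions or list
entries apart. The stages of a dated protocol pass secrets to one another,
and its dates can come from the key schedule itself. K\"usters and Wilke
\cite{kw} use automata for recursion within a message, with boundedly many
protocol steps. H\"uttel and Srba \cite{hs} show that very simple protocols
with recursion are already undecidable. Madhusudan and Parlato
\cite{madhusudan} explain many decidability results for automata with
storage by the bounded tree-width of their runs. Our windows play that
part, with the adversary as the storage.

\section{Conclusion}

In the symbolic model with a fixed number of parties, the attacks on dated
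protocols are exactly the regular families of compromise patterns. The
automaton can be built from the protocol and its bound $w$, and it
determines the minimal attacks and the weakest trusts at every stage. The
main open problems are to allow unboundedly many conversations, and to
allow the full algebra of Diffie--Hellman.

Iago did not say how many degrees the healing would take. For a dated
ratchet, an algorithm finds the number or reports that there is none.

\end{document}
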